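# A Short Proof of the Finite-Feature Bound for Kernel Value Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Jeon, Kim and Kang proved that ridge regression with $l$ random Fourier frequencies makes small predictions wherever the kernel similarity to the data is small, up to a uniform error of order $l^{-1/2}$. Their proof combines a bound for exact kernel regression, a matrix perturbation argument, and an approximation theorem proved by chaining. We give a self-contained proof of the full theorem from one elementary inequality, which replaces a centered random cosine by a linear function inside an expected maximum. The inequality follows by comparing the maximizer with an independent copy of itself. The proof needs no covering argument, exponential concentration, or Rademacher symmetrization.

## 1 Introduction

Kernel Value Regression [3] uses random Fourier features (RFF) to keep value estimates small on actions far from an offline dataset. Its main guarantee, Theorem 1 of [3], bounds the RFF version of kernel ridge regression (KRR) by a multiple of the kernel similarity to the data plus $O(l^{-1/2})$, uniformly on compact sets.

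The difficulty is to obtain uniformity without losing a logarithm, assuming only a second moment for the frequencies. The usual net argument gives the rate $\sqrt{\log l/l}$ [7]. The proof in [3] therefore cites a theorem of Sriperumbudur and Szabó [10], which rests on Dudley's entropy bound. The shortest alternative we know from existing tools has two stages: symmetrization introduces random signs, and the contraction principle then removes the cosines [2, 6, 8].

*Can the cosines be removed directly?* They can, by an argument as short as the inductive step of the contraction principle alone. This note contributes the following.

- **One replacement inequality.** Lemma 1 acts directly on the centered cosines, so the symmetrization stage disappears.
- **A complete elementary proof.** Appendices B.1 and B.2 contain the whole proof of the theorem. Beyond Lemma 1, it uses only the Cauchy–Schwarz and Markov inequalities and a routine limit.
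- **No quantitative loss.** An optional refinement improves the explicit constants that arise in the proof in [3].

Appendix A credits the earlier ideas that we use.

## 2 Preliminaries

**Kernel.** Let $k(\mathbf x,\mathbf x')=\kappa(\mathbf x-\mathbf x')$ be a real, continuous, positive definite kernel on $\mathbb R^d$ with $\kappa(\mathbf 0)=1$. Its spectral measure $\mathbb P$ is the probability measure with characteristic function $\kappa$ (Bochner's theorem [9]). Because $\kappa$ is real, a frequency $\boldsymbol\xi\sim\mathbb P$ has the same law as $-\boldsymbol\xi$, and $\kappa(\mathbf t)=\mathbb E\cos(\boldsymbol\xi^\top\mathbf t)$. As in [3], we assume

$$\nu^2:=\mathbb E\|\boldsymbol\xi\|_2^2<\infty .$$

The further assumption in [3] that $\kappa$ decays at infinity is not needed.

**Random Fourier Features.** For independent $\boldsymbol\xi_1,\dots,\boldsymbol\xi_l\sim\mathbb P$, put

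$$\hat\kappa_l(\mathbf t)=\frac1l\sum_{j=1}^l\cos(\boldsymbol\xi_j^\top\mathbf t).$$

Then $\hat\kappa_l(\mathbf x-\mathbf x')=\phi(\mathbf x)^\top\phi(\mathbf x')$, where $\phi(\mathbf x)=l^{-1/2}\big(\cos(\boldsymbol\xi_j^\top\mathbf x),\sin(\boldsymbol\xi_j^\top\mathbf x)\big)_{j\le l}$.

**Kernel Ridge Regression.** Fix inputs $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$, labels $\mathbf y\in\mathbb R^N$ and $\lambda>0$. The matrix $\hat{\mathbf K}_l=(\hat\kappa_l(\mathbf x_i-\mathbf x_j))_{i,j}$ is a Gram matrix, hence positive semidefinite. The RFF-KRR predictor and the kernel similarity are

$$\hat f_l(\mathbf x)=\sum_{i=1}^N\hat\alpha_{l,i}\,\hat\kappa_l(\mathbf x-\mathbf x_i),\qquad \hat{\boldsymbol\alpha}_l=(\hat{\mathbf K}_l+\lambda\mathbf I)^{-1}\mathbf y,\qquad m_k(\mathbf x)=\max_{i\le N}|k(\mathbf x,\mathbf x_i)|.$$

## 3 The Finite-Feature Bound

We state the replacement inequality and the theorem, and then compare the proof with earlier ones.

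### 3.1 Theoretical Analysis

**Lemma 1 (Replacement).** *Let $\boldsymbol\xi$ be an integrable random vector in $\mathbb R^d$ with the same law as $-\boldsymbol\xi$. Let $h:\mathbb R\to\mathbb R$ be 1-Lipschitz, and put $H(\mathbf t)=\mathbb E\,h(\boldsymbol\xi^\top\mathbf t)$. For every finite nonempty $T\subset\mathbb R^d$ and every $A:T\to\mathbb R$,*

$$\mathbb E\max_{\mathbf t\in T}\big\{A(\mathbf t)+h(\boldsymbol\xi^\top\mathbf t)-H(\mathbf t)\big\}\;\le\;\mathbb E\max_{\mathbf t\in T}\big\{A(\mathbf t)+2\boldsymbol\xi^\top\mathbf t\big\}.\tag{1}$$

Since $A$ is arbitrary, it can hold the other terms of a sum. Applying the lemma once per frequency replaces $\hat\kappa_l-\kappa$ by a linear function, whose maximum over a ball is given by a Euclidean norm.

**Theorem 1 (Finite-feature bound; Theorem 1 of [3]).** *Let $\mathcal C\subset\mathbb R^d$ be a compact set of diameter $R$ containing the training inputs, and let $\delta\in(0,1)$. Set*

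$$C_1=\frac{\sqrt N\,\|\mathbf y\|_2}{\lambda},\qquad C_2=\frac{4R\nu}{\delta}\,C_1 .$$

*For each $l\ge1$, with probability at least $1-\delta$,*

$$|\hat f_l(\mathbf x)|\le C_1m_k(\mathbf x)+C_2\,l^{-1/2}\qquad\text{for all }\mathbf x\in\mathcal C.\tag{2}$$

The statement in [3] asks for positive constants independent of $l$, so Theorem 1 gives it in full. (A constant that vanishes can be replaced by any positive number.)

**Extension to sharper constants.** Although the theorem in [3] does not specify its constants, its proof gives logarithmic dependence on $R$, $\nu$ and $1/\delta$. A concentration step, which Theorem 1 does not need, recovers this as well.

**Proposition 1.** *In the setting of Theorem 1, let $\sigma\ge0$ be the least eigenvalue of $\mathbf K=(k(\mathbf x_i,\mathbf x_j))_{i,j}$, and put*

$$L=2+\sqrt{2d\log(1+2R\nu)+2\log(2/\delta)}.$$

*The conclusion of Theorem 1 also holds with*

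$$C_1=\frac{\sqrt N\,\|\mathbf y\|_2}{\lambda+\sigma},\qquad C_2=\sqrt N\,\|\mathbf y\|_2\Big(\frac1\lambda+\frac N{\lambda^2}\Big)L .$$

These constants are at most $N^{-1/2}$ times those in the last line of the proof in [3]. Appendix B.3 gives the proof and the comparison.

### 3.2 Research Q&A

**Q1. In what sense is the proof simpler?**

**A:** The table lists the steps of each route once its citations are unfolded. The middle row is the shortest proof we can assemble from standard results, and we give it the benefit of our regression step.

| Route | Uniform kernel estimate | Regression step |
|---|---|---|
| [3], through [10] | McDiarmid's inequality; symmetrization; empirical covering numbers; Dudley's entropy bound | Bound for exact KRR; resolvent identity; comparison of two predictors |
| Symmetrization and contraction [2, 6, 8] | Second sample and Jensen's inequality; insertion of random signs; splitting of the supremum; one-term contraction inequality, iterated; variance of a sum | Cauchy–Schwarz |
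| This note | Lemma 1, iterated; variance of a sum | Cauchy–Schwarz |

Lemma 1 has a four-line proof, like the one-term contraction inequality. It makes the three preceding steps of the middle route unnecessary and gives the same constant.

**Q2. Could the uniform kernel estimate be skipped?**

**A:** Not for the full class of kernels. Take $N=1$, $\mathbf x_1=\mathbf 0$ and $y_1=1$, so that $\hat f_l=\hat\kappa_l/(1+\lambda)$. Let $\kappa$ be the normalized autocorrelation of a smooth, compactly supported bump function. This kernel meets all the hypotheses of [3]. On the part of $\mathcal C$ outside the support of $\kappa$, inequality (2) is exactly a uniform $l^{-1/2}$ bound on $|\hat\kappa_l-\kappa|$.

## 4 Conclusion and Limitations

The finite-feature bound follows from one replacement inequality and the variance of a sum of independent vectors. Our contribution is the proof. The theorem is due to [3], and the kernel estimate (3) below also follows from classical symmetrization and contraction. Like the original theorem, the result concerns a positive ridge parameter and independently sampled frequencies. It does not cover the ridgeless training or learned frequencies used in the experiments of [3].

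## References

[1] S. Bahmani. Nearly optimal robust mean estimation via empirical characteristic function. arXiv:2004.02287, 2020.

[2] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[3] J. Lee, J. Jeon, H. Kim, and M. Kang. Kernel value regression in offline reinforcement learning. *NeurIPS*, 2026.

[4] A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

[5] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 148–188, 1989.

[6] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

[7] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[8] A. Rahimi and B. Recht. Uniform approximation of functions with random bases. *Allerton Conference on Communication, Control, and Computing*, 2008.

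[9] W. Rudin. *Fourier Analysis on Groups*. Dover, 2017.

[10] B. Sriperumbudur and Z. Szabó. Optimal rates for random Fourier features. *NeurIPS*, 2015.

[11] D. J. Sutherland and J. Schneider. On the error of random Fourier features. *UAI*, 2015.

[12] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

[13] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

# Appendix

## A Related Work

**Uniform bounds for Fourier features.** Rahimi and Recht [7] gave the net argument, and Sutherland and Schneider [11] sharpened it. Sriperumbudur and Szabó [10] obtained the rate $l^{-1/2}$ with logarithmic dependence on the diameter. They also remarked that adapting [8] would give this rate with linear dependence on the diameter. Bahmani [1] controls the empirical characteristic function on a ball by a Rademacher average of the sample. The coefficient bound $\|\hat{\boldsymbol\alpha}_l\|_2\le\|\mathbf y\|_2/\lambda$ appears in the perturbation arguments of [11] and [3].

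**Contraction inequalities.** The contraction principle is Theorem 4.12 of [2]. The proofs closest to ours are that of Meir and Zhang [6] and its extension by Maurer [4]. We take two ideas from them: replacing one summand at a time in the presence of an arbitrary offset, and removing an absolute value by exchanging two points. Their summands already carry random signs, whereas those in Lemma 1 are only centered.

**Random indices.** Writing a population mean as an expectation at an independent copy of a data-dependent index is standard in information-theoretic generalization bounds [13]. The study of suprema through the law of a random index goes back to Fernique; see [12]. Our step is to use such a copy as the second point in the Meir–Zhang argument. We are not aware of an earlier proof that does this.

## B Proofs and Analysis

### B.1 Proof of Lemma 1

*Proof.* Let $\mathbf u=\mathbf u(\boldsymbol\xi)$ attain the maximum on the left of (1), with ties broken by a fixed ordering of $T$. Let $\mathbf v$ have the same law as $\mathbf u$ and be independent of $\boldsymbol\xi$. Then

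$$\mathbb EA(\mathbf u)=\mathbb EA(\mathbf v),\qquad \mathbb EH(\mathbf u)=\mathbb EH(\mathbf v)=\mathbb E\,h(\boldsymbol\xi^\top\mathbf v).$$

With $M(\mathbf z)=\max_{\mathbf t\in T}\{A(\mathbf t)+2\mathbf z^\top\mathbf t\}$, it follows that

$$
\begin{aligned}
\mathbb E\big[A(\mathbf u)+h(\boldsymbol\xi^\top\mathbf u)-H(\mathbf u)\big]
&=\mathbb E\Big[\tfrac{A(\mathbf u)+A(\mathbf v)}2+h(\boldsymbol\xi^\top\mathbf u)-h(\boldsymbol\xi^\top\mathbf v)\Big]\\
&\le\mathbb E\Big[\tfrac{A(\mathbf u)+A(\mathbf v)}2+|\boldsymbol\xi^\top\mathbf u-\boldsymbol\xi^\top\mathbf v|\Big]&&(h\text{ is 1-Lipschitz})\\
&\le\mathbb E\Big[\tfrac{M(\boldsymbol\xi)+M(-\boldsymbol\xi)}2\Big]\\
&=\mathbb E\,M(\boldsymbol\xi)&&(\boldsymbol\xi\text{ is symmetric}).
\end{aligned}
$$

The second inequality holds pointwise. Bound $M(\boldsymbol\xi)$ from below using whichever of $\mathbf u,\mathbf v$ has the larger inner product with $\boldsymbol\xi$, and bound $M(-\boldsymbol\xi)$ from below using the other. □

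### B.2 Proof of Theorem 1

*Proof.* **Kernel error.** Let $B$ be a closed ball with center $\mathbf c$ and radius $r$, and let $T\subset B$ be finite and nonempty. Fix a sign, take $h=\pm\cos$, and put $X_j(\mathbf t)=\pm(\cos(\boldsymbol\xi_j^\top\mathbf t)-\kappa(\mathbf t))$. For $j=1,\dots,l$ in turn, apply Lemma 1 to $\boldsymbol\xi_j$, conditionally on the other frequencies, with

$$A(\mathbf t)=\sum_{i<j}2\boldsymbol\xi_i^\top\mathbf t+\sum_{i>j}X_i(\mathbf t).$$

Step $j$ replaces $X_j(\mathbf t)$ by $2\boldsymbol\xi_j^\top\mathbf t$. The frequencies are independent and symmetric, so $\mathbf s=\sum_j\boldsymbol\xi_j$ satisfies $\mathbb E\,\mathbf s=\mathbf 0$ and $\mathbb E\|\mathbf s\|_2^2=l\nu^2$. Hence

$$\mathbb E\max_{\mathbf t\in T}\sum_{j=1}^lX_j(\mathbf t)\le2\,\mathbb E\max_{\mathbf t\in T}\mathbf s^\top\mathbf t\le2\,\mathbb E\big[\mathbf s^\top\mathbf c+r\|\mathbf s\|_2\big]\le2r\nu\sqrt l .$$

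Divide by $l$ and let $T$ increase to a countable dense subset of $B$. By continuity and bounded convergence, for either sign,

$$\mathbb E\sup_{\mathbf t\in B}\pm\big(\hat\kappa_l(\mathbf t)-\kappa(\mathbf t)\big)\le\frac{2r\nu}{\sqrt l}.\tag{3}$$

Now take $\mathbf c=\mathbf 0$ and $r=R$. Both suprema are nonnegative because $\hat\kappa_l(\mathbf 0)=\kappa(\mathbf 0)$, so their sum is at least

$$\varepsilon_l:=\sup_{\|\mathbf t\|_2\le R}|\hat\kappa_l(\mathbf t)-\kappa(\mathbf t)|.$$

Thus $\mathbb E\,\varepsilon_l\le4R\nu/\sqrt l$. By Markov's inequality, $\varepsilon_l\le4R\nu/(\delta\sqrt l)$ with probability at least $1-\delta$.

**Prediction.** Since $\hat{\mathbf K}_l$ is positive semidefinite, $\|\hat{\boldsymbol\alpha}_l\|_2\le\|\mathbf y\|_2/\lambda$. For $\mathbf x\in\mathcal C$ we have $\|\mathbf x-\mathbf x_i\|_2\le R$, and so $|\hat\kappa_l(\mathbf x-\mathbf x_i)|\le m_k(\mathbf x)+\varepsilon_l$ for every $i$. By Cauchy–Schwarz,

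$$|\hat f_l(\mathbf x)|\le\sqrt N\,\|\hat{\boldsymbol\alpha}_l\|_2\big(m_k(\mathbf x)+\varepsilon_l\big)\le C_1m_k(\mathbf x)+C_1\varepsilon_l .\tag{4}$$

Inserting the bound on $\varepsilon_l$ gives (2). □

### B.3 Proof of Proposition 1

This optional refinement uses McDiarmid's inequality [5]: if a function $Z$ of $l$ independent variables changes by at most $c$ when any one variable is changed, then $\Pr(Z\ge\mathbb EZ+\tau)\le\exp(-2\tau^2/(lc^2))$ for all $\tau>0$.

*Proof.* We first show that $\varepsilon_l\le L/\sqrt l$ with probability at least $1-\delta$. If $\nu=0$, then $\varepsilon_l=0$ almost surely. Otherwise, take a maximal $1/\nu$-separated subset of $\{\|\mathbf t\|_2\le R\}$. By comparing volumes, it has at most $(1+2R\nu)^d$ points. By maximality, the balls of radius $1/\nu$ around these points cover $\{\|\mathbf t\|_2\le R\}$.

For each such ball $B$ and each sign, let $Z=\sup_B\pm(\hat\kappa_l-\kappa)$. Then $\mathbb EZ\le2/\sqrt l$ by (3), and changing one frequency changes $Z$ by at most $2/l$. Therefore

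$$\Pr\big(Z\ge L/\sqrt l\big)\le e^{-(L-2)^2/2}=\frac{\delta}{2(1+2R\nu)^d}.$$

A union bound over the balls and the two signs proves the claim.

Next, $(\mathbf K+\lambda\mathbf I)\hat{\boldsymbol\alpha}_l=\mathbf y+(\mathbf K-\hat{\mathbf K}_l)\hat{\boldsymbol\alpha}_l$ and $\|\mathbf K-\hat{\mathbf K}_l\|_2\le N\varepsilon_l$. Together with $\|\hat{\boldsymbol\alpha}_l\|_2\le\|\mathbf y\|_2/\lambda$, these give

$$\|\hat{\boldsymbol\alpha}_l\|_2\le\|\mathbf y\|_2\Big(\frac1{\lambda+\sigma}+\frac{N\varepsilon_l}{\lambda^2}\Big).$$

In the middle expression of (4), use this bound for the term containing $m_k(\mathbf x)$, and the bound $\|\mathbf y\|_2/\lambda$ for the other term. Since $m_k(\mathbf x)\le1$,

$$|\hat f_l(\mathbf x)|\le\sqrt N\,\|\mathbf y\|_2\Big[\frac{m_k(\mathbf x)}{\lambda+\sigma}+\Big(\frac1\lambda+\frac N{\lambda^2}\Big)\varepsilon_l\Big].$$

Inserting $\varepsilon_l\le L/\sqrt l$ completes the proof. □

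**Comparison of constants.** For $R>0$, put $a=\sqrt{\log(1+2R)}$ and $b=\sqrt{\log(1+\nu)}$. The final constants in the proof in [3] are those of Proposition 1 with the prefactor $\sqrt N$ replaced by $N$, and with $L$ replaced by

$$L'=\sqrt{2d}\,\big(32a+32b+16/a\big)+\sqrt{2\log(1/\delta)}.$$

Since $1+2R\nu\le(1+2R)(1+\nu)$ and $2+\sqrt{2\log2}<4$, we have

$$L\le4+\sqrt{2d}\,(a+b)+\sqrt{2\log(1/\delta)}.$$

Finally, $31a+16/a\ge2\sqrt{496}>4$, so $L\le L'$.
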